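\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathcal{I}}
\begin{document}

\title{A Square-Root Dichotomy for Multiterminal Coding of Strictly Positive Sources under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Wesel found the rate distortion regions of two multiterminal networks under symbolwise logarithmic loss. We study how fast the best expected distortion at blocklength $n$ approaches its limit, for finite memoryless sources with a strictly positive joint distribution. Under a joint distortion constraint, with any number of encoders, every rate vector outside an explicit set of measure zero behaves in one of two ways. Either the gap is $O(\ln n/n)$, or it is $n^{-1/2}$ up to powers of $\ln n$. A single-letter criterion separates the cases: convergence is fast when the rates can be filled by mutually independent descriptions, and slow when binning is unavoidable. We prove the same dichotomy for one source with a helper whose rate is positive but below saturation. The power of the logarithm in the slow case is not determined.
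\end{abstract}

\section{Introduction}
\subsection{Background}
Under logarithmic loss, the decoder announces a probability distribution for each source symbol. Its penalty is minus the logarithm of the probability it gave to the true value. Courtade and Wesel \cite{CWe} showed that when two separately encoded sources are reproduced jointly, distortion $D$ relaxes each Slepian--Wolf inequality \cite{SW} by exactly $D$. They also proved an analogous result for source coding with a helper \cite{AK,W}. Both statements concern the limit of long blocks. The most closely related results are the following.
\begin{itemize}
\item Courtade and Weissman \cite{CW} solved the two-encoder problem with separate distortion constraints, and the CEO problem with any number of encoders. These first-order results contain the regions of \cite{CWe}.
\item With one encoder, the expected distortion approaches its limit at speed $\ln n/n$ under regularity conditions \cite{ZYW}. See \cite{Fan} for recent refinements.
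\item For lossless reproduction with a prescribed error probability, second-order bounds are known for the Slepian--Wolf network \cite{He,TK} and for the helper network \cite{WKT,Liu}.
\item For Wyner--Ziv coding with a prescribed probability of excess distortion, second-order achievability bounds appear in \cite{WKT,LL}. Zhou \cite{Zhou} obtained the exact second-order term under regularity conditions. Only one encoder is rate-limited in that problem.
\item Shkel and Verd\'u \cite{SV} gave single-shot bounds under logarithmic loss. Applied to a block, these let the decoder announce a distribution on whole sequences, whereas \cite{CWe} requires one distribution per symbol.
\end{itemize}
To our knowledge, the speed of convergence to the regions of \cite{CWe} has not been determined when several encoders are rate-limited. A usual source of $n^{-1/2}$ terms is the fluctuation of the empirical source distribution. For expected distortion, its first-order effect averages out wherever the limit depends smoothly on the source, so a lower bound needs another mechanism.

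\subsection{Our Contribution}
We sharpen both theorems of \cite{CWe}, keeping their codes and their distortion criterion. For strictly positive source distributions we prove the following.
\begin{itemize}
\item Under a joint distortion constraint with any number of encoders, the gap to the limit is $O(\ln n/n)$ strictly inside a single-letter region of rates. Outside that region it lies between $n^{-1/2}(\ln n)^{-c}$ and $O(\sqrt{\ln n/n})$. The boundary between the cases, which has measure zero, is left open.
\item When only one source is reproduced and the helper's rate is positive but below saturation, the same transition occurs at a single-letter threshold for the rate of the main encoder.
\end{itemize}
The main work is the lower bound, which holds for arbitrary codes. Example~\ref{ex:pos} shows that positivity cannot simply be dropped from the first result.

Section~\ref{sec:results} states the theorems and Section~\ref{sec:proofs} proves them, with the details for the helper network placed in the Appendix. Section~\ref{sec:conc} lists what remains open.

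\section{Problem Statement and Results}\label{sec:results}
Logarithms are natural. Let $m\ge2$, and let $Z=(X_1,\dots,X_m)$ have distribution $p$ on a finite alphabet $\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_m$. We call $p$ \emph{positive} if $p(z)>0$ for every $z\in\mathcal Z$. The source emits independent copies $Z_j=(X_{1,j},\dots,X_{m,j})$ for $j=1,\dots,n$. For a set $T$ of encoders, write $X_T=(X_i)_{i\in T}$, $R_T=(R_i)_{i\in T}$ and $R(T)=\sum_{i\in T}R_i$.

In a code with rates $R=(R_1,\dots,R_m)$, encoder $i$ sends a message $M_i=f_i(X_i^n)$ that takes at most $e^{nR_i}$ values. The decoder sees $M=(M_1,\dots,M_m)$. We use the network names of \cite{CWe}.

\begin{definition}
In the Joint Distortion (JD) network, the decoder outputs distributions $\hat z_1,\dots,\hat z_n$ on $\mathcal Z$. The least possible value of $\frac1n\sum_j\E[-\ln\hat z_j(Z_j)]$ is denoted by $D_n(R)$. In the X-Distortion (XD) network, $m=2$, $Z=(X,Y)$, and the decoder outputs distributions $\hat v_j$ for $X_j$ only. The least possible value of $\frac1n\sum_j\E[-\ln\hat v_j(X_j)]$ is denoted by $D_n^x(R)$.
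\end{definition}

The results of \cite{CWe} (and of \cite{CW} for $m>2$) say that these quantities converge to
\begin{align}
D(R)&=\max_{T\subseteq\{1,\dots,m\}}\{H(X_T|X_{T^c})-R(T)\},\label{eq:limit}\\
D^x(R)&=\max\{h(R_2)-R_1,0\},\nonumber
\end{align}
where $h(R_2)=\min\{H(X|V): V-Y-X,\ I(Y;V)\le R_2\}$. The function $h$ is convex and nonincreasing, and it saturates at $H(X|Y)$. The function of $T$ in \eqref{eq:limit} is supermodular, so it has a largest maximizer.

\begin{definition}
A \emph{system} consists of finite random variables $Q$ and $U=(U_1,\dots,U_m)$ whose joint law with $Z$ has the form $p(q)p(z)\prod_ip(u_i|x_i,q)$. It is \emph{independent} if $U_1,\dots,U_m$ are mutually independent given $Q$. Its \emph{profile} is the vector with entries $I(X_i;U_i|Q)$ for $1\le i\le m$, $I(Z;U|Q)$, and $H(X_1|U,Q)$.
\end{definition}

Every system satisfies
\begin{equation}\label{eq:tc}
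\sum_iI(X_i;U_i|Q)-I(Z;U|Q)=\sum_iH(U_i|Q)-H(U|Q)\ge0,
\end{equation}
with equality exactly when it is independent. Apply the support lemma \cite{CK} for each $q$ to one $U_i$ at a time, and then to $Q$. This shows that every profile is attained with $|\mathcal U_i|\le|\mathcal X_i|+2$ and $|\mathcal Q|\le m+3$. Hence the profiles form a compact convex set. For $m=2$, an independent system also satisfies
\begin{equation}\label{eq:split}
H(X|U_2,Q)=H(X|U,Q)+I(X;U_1|Q).
\end{equation}

\begin{definition}
For a nonempty set $S$ of encoders, $\Ind_S$ is the set of vectors $(I(X_i;U_i|Q))_{i\in S}$ of systems in which $X_{S^c}$ and the $U_i$, $i\in S$, are mutually independent given $Q$. For $m=2$, $r(R_2)$ is the maximum of $I(X;U_1|Q)$ over independent systems with $I(Y;U_2|Q)\le R_2$ and $H(X|U_2,Q)=h(R_2)$.
\end{definition}

The maximum exists by \eqref{eq:tc}, \eqref{eq:split} and compactness. Regarding $X_{S^c}$ as a single, fully described source shows in the same way that $\Ind_S$ is compact and convex.

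In the two theorems, all constants may depend on $p$ and $R$.

\begin{theorem}\label{thm:JD}
Let $S$ be the largest maximizer in \eqref{eq:limit}, and let $\Delta_n=D_n(R)-D(R)$.
\begin{enumerate}
\item[(a)] For every $p$, $0\le\Delta_n=O(\sqrt{\ln n/n})$.
\item[(b)] If $S=\emptyset$, or if $R_S\in\beta\,\Ind_S$ for some $\beta\in(0,1)$, then $\Delta_n=O(\ln n/n)$.
\item[(c)] If $p$ is positive, $S\ne\emptyset$ and $R_S\notin\Ind_S$, then there is a constant $c$ such that, for all large $n$,
\[
\Delta_n\ge n^{-1/2}(\ln n)^{-c}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:XD}
Let $p$ be positive, $R_2>0$, $h(R_2)>H(X|Y)$ and $0\le R_1\le h(R_2)$. Let $\Delta^x_n=D^x_n(R)-D^x(R)$.
\begin{enumerate}
\item[(a)] $0\le\Delta^x_n=O(\sqrt{\ln n/n})$.
\item[(b)] If $R_1=0$ or $R_1<r(R_2)$, then $\Delta^x_n=O(\ln n/n)$.
\item[(c)] If $R_1>r(R_2)$, then there is a constant $c$ such that $\Delta^x_n\ge n^{-1/2}(\ln n)^{-c}$ for all large $n$.
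\end{enumerate}
\end{theorem}

For positive $p$, a rate vector escapes both (b) and (c) of Theorem~\ref{thm:JD} only if $R_S$ lies on the boundary of the convex set $\Ind_S$. Such vectors have measure zero.

The quantity in \eqref{eq:tc} is the rate that binning saves in a quantize-and-bin code. Thus the theorems say that when this saving is needed, every code pays about $\sqrt n$ nats of extra loss per block. The limiting region does not show where this begins.

\begin{example}\label{ex:bin}
Let $X,Y\in\{0,1\}$ be dependent, with $p$ positive. Conditionally on each value of $Q$,
\[
p(u_1,u_2)-p(u_1)p(u_2)=\mathrm{Cov}(X,Y)\,[p(u_1|1)-p(u_1|0)]\,[p(u_2|1)-p(u_2|0)].
\]
Independence therefore forces one of the two descriptions to be useless. So $\Ind_{\{1\}}=\Ind_{\{2\}}=\{0\}$, and $\Ind_{\{1,2\}}$ is a triangle. For $R_1,R_2>0$ outside the interior of the Slepian--Wolf region, Theorem~\ref{thm:JD} gives
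\[
\Delta_n=\begin{cases}O(\ln n/n)&\text{if }R_1/H(X)+R_2/H(Y)<1,\\ n^{-1/2+o(1)}&\text{if }R_1/H(X)+R_2/H(Y)>1.\end{cases}
\]
The transition takes place within the flat face $R_1+R_2+D=H(X,Y)$.

If the source is also doubly symmetric, then $h$ is strictly convex on $[0,\ln2]$ \cite{MGL}. For $0<R_2<\ln2$, an optimal helper must then have $I(Y;U_2|Q=q)=R_2$ for every $q$. Hence $r(R_2)=0$, and $\Delta_n^x=n^{-1/2+o(1)}$ whenever $0<R_1\le h(R_2)$.
\end{example}

\begin{example}\label{ex:pos}
Let $(X,Y)$ be uniform on the six pairs of distinct elements of $\{1,2,3\}$, and let $R_1=R_2=\frac12\ln6$. Then $D(R)=0$ and $S=\{1,2\}$. Random binning recovers the first $n-O(\ln n)$ pairs with error probability $O(1/n)$. With the smoothing described in Section~\ref{sec:JDproof}, this gives $\Delta_n=O(\ln n/n)$.

However, $R\notin\Ind_S$. Otherwise, for each $q$, independent $U_1,U_2$ would determine $(X,Y)$. Two values of $X$ and two values of $Y$ always form at least two possible pairs, so one description, say $U_2$, would determine its own source. Then $U_1$ would be independent of $Y$. Since the matrix $p(x,y)$ is invertible, it would also be independent of $X$, a contradiction. Thus Theorem~\ref{thm:JD}(c) can fail when $p$ has zeros.
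\end{example}

\section{Proofs}\label{sec:proofs}
The lower bounds have three steps. First, the posterior of a nearly optimal code is approximated by the posterior of a quantize-and-bin code. This produces a function $\Phi(x^n,y^n)$ that is close to a sum $a(x^n)+b(y^n)$. Second, $\Phi$ is essentially a matrix of rank about $n$. We use this to show that an approximation error well below $\sqrt n$ makes the mean of $\Phi$ insensitive to the correlation between the sources. Third, we remove the correlation and conclude that nothing was binned.

Several of the tools are borrowed. Revealing a random set of coordinates is familiar from coding and inference \cite{Mon}. Lemma~\ref{lem:HS} is the perturbation argument of Holley and Stroock \cite{HS}. Lemma~\ref{lem:rank} combines the comparison of trace and rank used by Alon \cite{Alon}, the hypercontractive bound on low-degree components \cite{OD}, and Witsenhausen's tensorization of maximal correlation \cite{Wit}. Conditioning on a variable that decouples the sources comes from \cite{WA,CW}.

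\subsection{Properties of Nearly Optimal Codes}\label{sec:prop}
In this subsection $p$ is positive, and $n$ tends to infinity, possibly along a subsequence. The letter $C$ denotes constants that depend only on $p$. A sequence is \emph{negligible} if it is $O(\sqrt n(\ln n)^{-c})$ for every $c$. Multiplication by a power of $\ln n$ preserves this property.

Give the times $1,\dots,n$ independent uniform marks in $[0,1]$, independent of the source. Let $A_s$ be the set of times with mark at most $s$. Entropies that involve these sets are averaged over the marks. The chain rule, applied in the order of the marks, gives
\begin{equation}\label{eq:area}
H(Z_{A_s}|M)=\int_0^s\psi(u)\,du,\qquad \psi(s)=\sum_jH(Z_j|M,Z_{A_s\setminus j}),
\end{equation}
and $\psi$ is nonincreasing. The same identity holds for any other sequence and conditioning variable.

Put $K=\lceil\ln n\rceil$ and $s_0=1-1/K$. We measure a code by the two quantities
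\[
\sigma=H(Z_{A_{s_0}}|M)-s_0H(Z^n|M),\qquad \kappa=\sum_iH(M_i)-H(M).
\]
Let $\bar\psi=K\int_{s_0}^1\psi$. By \eqref{eq:area}, $K\sigma=H(Z^n|M)-\bar\psi=\int_0^{s_0}(\psi-\bar\psi)$. The integrand is nonnegative and nonincreasing, so
\begin{equation}\label{eq:flat}
H(Z^n|M)=\bar\psi+K\sigma,\qquad \bar\psi\le\psi(s_0)\le\psi(1/2)\le\bar\psi+2K\sigma.
\end{equation}

We use the following \emph{erasure comparison} twice. Suppose a fixed channel has an output symbol of positive probability under every input. For large $n$ that probability exceeds $1/K$. The channel is then a degraded version of the erasure channel with erasure probability $1/K$: output that symbol after an erasure, and otherwise draw from the remaining probability mass.

\begin{lemma}\label{lem:latent}
There is a finite random variable $W$ such that $(W,Z)$ has a positive distribution and $X_1,\dots,X_m$ are independent given $W$.
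\end{lemma}
\begin{IEEEproof}
Let $N$ be the channel on $\mathcal Z$ that replaces each component, independently with probability $\epsilon$, by a uniform symbol. As $\epsilon\to0$ it tends to the identity. For small $\epsilon>0$, the vector $N^{-1}p$ is therefore a positive distribution. Let $W$ have this distribution, and pass it through $N$ to obtain $Z$.
\end{IEEEproof}

We extend the source so that the pairs $(W_j,Z_j)$ are i.i.d.

Until Lemma~\ref{lem:main}, fix an encoder $i$. Write $X$ and $F$ for its source and message, and $Y$ and $F'$ for all the other sources and messages together. Subscripts on $X$ and $Y$ now denote time. For distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$, define
\[
g(x,y)=\frac{p(x,y)}{p(x)p(y)},\qquad G(\mu,\nu)=\sum_{x,y}g(x,y)\mu(x)\nu(y),\qquad \pi_{\mu,\nu}(x,y)=\frac{g(x,y)\mu(x)\nu(y)}{G(\mu,\nu)}.
\]
Note that $0<\min g\le G\le\max g$.

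\begin{lemma}\label{lem:HS}
Let $\tilde\pi=\pi_{\mu,\nu}$, and let $\pi\ll\tilde\pi$ be a distribution. Then
\[
D(\pi\|\tilde\pi)\le\frac{\max g}{\min g}\Big[D(\pi_{X|Y}\|\tilde\pi_{X|Y}|\pi_Y)+D(\pi_{Y|X}\|\tilde\pi_{Y|X}|\pi_X)\Big].
\]
\end{lemma}
\begin{IEEEproof}
Put $f=\pi/\tilde\pi$. The three divergences are the infima of $\E_{\tilde\pi}[f\ln(f/c)-f+c]$ over positive constants $c$, positive functions $c(y)$, and positive functions $c(x)$, respectively. If the expectation is taken under $\mu\times\nu$ instead, the first infimum is at most the sum of the other two. This is the subadditivity of entropy for product measures \cite[Thm.~4.10]{BLM}. The integrand is nonnegative, and the density of $\tilde\pi$ with respect to $\mu\times\nu$ lies between $\min g/G$ and $\max g/G$. Changing the measure on both sides gives the claim.
\end{IEEEproof}

Color the times independently and uniformly with $K$ colors. Let $\bar B(j)$ be the set of times whose color differs from that of $j$. It has the same distribution as $A_{s_0}\setminus j$. For each coloring, define
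\begin{align*}
\mu_j&=P(X_j\in\cdot\,|F,X_{\bar B(j)}),& a&=\ln P(F)+\sum_j\ln\frac{\mu_j(X_j)}{p(X_j)},\\
\nu_j&=P(Y_j\in\cdot\,|F',Y_{\bar B(j)}),& b&=\ln P(F')+\sum_j\ln\frac{\nu_j(Y_j)}{p(Y_j)},
\end{align*}
and $\Phi=\sum_j\ln G(\mu_j,\nu_j)$. Here $P(F)$ is the probability of the realized message. The quantities $\mu_j$ and $a$ are functions of $X^n$ alone, while $\nu_j$ and $b$ are functions of $Y^n$ alone. Expectations include the average over colorings.

\begin{lemma}\label{lem:rep}
For all large $n$, $\E|\Phi-a-b|\le CK(\sigma+1)+\kappa$.
\end{lemma}
\begin{IEEEproof}
Let $\pi_j=P(Z_j\in\cdot\,|M,Z_{\bar B(j)})$ and $\tilde\pi_j=\pi_{\mu_j,\nu_j}$. Both are determined by $(M,Z_{\bar B(j)})$. We have $\pi_j\ll\tilde\pi_j$, because $\mu_j(X_j)\nu_j(Y_j)$ is always positive. Since $\tilde\pi_j(x|y)$ is proportional to $\mu_j(x)p(y|x)$, it is the law of $X_j$ given $(F,X_{\bar B(j)})$ and $Y_j=y$. Hence
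\begin{equation}\label{eq:cond}
\E\,D\big(\pi_j(\cdot|Y_j)\,\|\,\tilde\pi_j(\cdot|Y_j)\big)=H(X_j|Y_j,F,X_{A_{s_0}\setminus j})-H(X_j|Y_j,M,Z_{A_{s_0}\setminus j}).
\end{equation}
At each time other than $j$, apply the erasure comparison to the channel that maps $X$ to $Y$ and, with probability $1/2$, also reveals $X$. This gives
\[
H(X_j|Y_j,F,X_{A_{s_0}\setminus j})\le H(X_j|F,Y^n,X_{A_{1/2}\setminus j})\le H(X_j|Y_j,M,Z_{A_{1/2}\setminus j}).
\]
So \eqref{eq:cond} is at most $I(Z_j;Z_{A_{s_0}\setminus j}|M,Z_{A_{1/2}\setminus j})$. These terms sum over $j$ to $\psi(1/2)-\psi(s_0)\le2K\sigma$. The same argument applies with $X$ and $Y$ exchanged, so Lemma~\ref{lem:HS} gives $\sum_j\E D(\pi_j\|\tilde\pi_j)\le CK\sigma$.

Now consider
\[
\tilde\Lambda=-\sum_j\ln\tilde\pi_j(Z_j),\qquad \Lambda=-\ln P(Z^n|M),\qquad \Lambda'=-\sum_B\ln P(Z_B|M,Z_{B^c}),
\]
where $B$ runs over the $K$ color classes. By \eqref{eq:area}, \eqref{eq:flat} and the last bound,
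\[
\E\Lambda'=\bar\psi,\qquad \E\Lambda=\bar\psi+K\sigma,\qquad \E\tilde\Lambda=\psi(s_0)+\sum_j\E D(\pi_j\|\tilde\pi_j)\le\bar\psi+CK\sigma.
\]
Expand $\Lambda$ by the chain rule over the classes. Each of $\Lambda-\Lambda'$ and $\tilde\Lambda-\Lambda'$ is then a sum of $K$ terms
\[
\xi=\ln\frac{P(Z_B|M,Z_{B^c})}{P'(Z_B|M,Z_{B^c})},
\]
where $P'$ is some conditional distribution. Such a term satisfies $\E e^{-\xi}\le1$, and therefore $\E|\xi|\le\E\xi+2$. It follows that $\E|\tilde\Lambda-\Lambda|\le CK(\sigma+1)$.

For the same reason, $\xi_0=\ln[P(F,F')/(P(F)P(F'))]$ satisfies $\E|\xi_0|\le I(F;F')+2\le\kappa+2$. Finally, $\Lambda=\ln P(F,F')-\sum_j\ln p(Z_j)$, and substitution gives $\Phi-a-b=\tilde\Lambda-\Lambda+\xi_0$.
\end{IEEEproof}

The scale $\sqrt n$ enters through the next lemma.

\begin{lemma}\label{lem:rank}
If $\E|\Phi-a-b|$ is negligible, then $\E\Phi\le o(n)$.
\end{lemma}
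\begin{IEEEproof}
Let $\delta(x,y)=p(x,y)-p(x)p(y)$. For complex $t$, put $p_t(x,y)=p(x)p(y)+t\delta(x,y)$. Keeping the function $\Phi$ fixed, let $\varphi_n(t)$ be the average over colorings of
\[
\frac1n\sum_{x^n,y^n}\Phi(x^n,y^n)\prod_jp_t(x_j,y_j).
\]
This is a polynomial in $t$, and $\varphi_n(1)=\E\Phi/n$. At $t=0$, for each coloring, $\mu_j$ and $\nu_j$ are independent with means $p_X$ and $p_Y$. Then $G(\mu_j,\nu_j)$ has mean $1$, so $\varphi_n(0)\le0$ by Jensen's inequality. It remains to show that $\varphi_n(1)-\varphi_n(0)\to0$.

\emph{Step 1: the $\varphi_n$ are uniformly bounded on a disc of radius larger than $1$.}
By positivity, $p_{t_0}$ is a distribution for some $t_0>1$. The kernel $1+t(g-1)$ defines an operator from $L^2(p_Y)$ to $L^2(p_X)$. It preserves constants, and on mean-zero functions it is $t$ times a fixed operator with mean-zero values. At $t=t_0$ it is a conditional expectation, so it has norm $1$. It therefore has norm $1$ for all $|t|\le t_0$, and so do its tensor powers. Consequently, for $|t|\le t_0$ and complex functions $u,v$,
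\begin{equation}\label{eq:contr}
\Big|\sum_{x^n,y^n}u(x^n)v(y^n)\prod_jp_t(x_j,y_j)\Big|\le\|u\|_\infty\|v\|_\infty.
\end{equation}
The function $\ln G$ is smooth near the product of the two probability simplices. On that product it agrees with a smooth $2\pi$-periodic function, so
\[
\ln G(\mu,\nu)=\sum_{\omega,\omega'}c_{\omega,\omega'}\,e^{\mathrm i\omega\cdot\mu}e^{\mathrm i\omega'\cdot\nu},\qquad\sum|c_{\omega,\omega'}|<\infty.
\]
Applying \eqref{eq:contr} to each term gives $|\varphi_n(t)|\le\sum|c_{\omega,\omega'}|$ for $|t|\le t_0$.

\emph{Step 2: for each fixed $k\ge1$, $\varphi_n^{(k)}(1)\to0$.}
Implied constants in this step may depend on $k$. With $W$ from Lemma~\ref{lem:latent}, put $\theta_w(x,y)=\delta(x,y)/(p(x|w)p(y|w))$. Then
\[
p_t(x,y)=\sum_wp(w)p(x|w)p(y|w)\,[1+(t-1)\theta_w(x,y)].
\]
Taking the coefficient of $(t-1)^k$ gives
\begin{equation}\label{eq:coef}
\frac{n}{k!}\varphi_n^{(k)}(1)=\E[\Phi\,\Theta],\qquad \Theta=\sum_{|A|=k}\ \prod_{j\in A}\theta_{W_j}(X_j,Y_j).
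\end{equation}

On $[\min g,\max g]$, the logarithm is approximated within $n^{-k-1}$ by its Taylor polynomial of degree $O(\ln n)$ at $\max g$. Let $\hat\Phi$ be $\Phi$ with the logarithm replaced by this polynomial. Then $|\hat\Phi-\Phi|\le n^{-k}$. Since $|\Theta|=O(n^k)$, the replacement changes \eqref{eq:coef} by $O(1)$. The $j$th term of $\hat\Phi$ is a polynomial of degree $O(\ln n)$ in the entries of $\mu_j(x^n)$, with coefficients that depend only on $y^n$. So the matrix $\hat\Phi(x^n,y^n)$ has rank at most
\[
\varrho=O\big(n(\ln n)^{|\mathcal X|}\big).
\]

Condition on $W^n$ and on the coloring. The $2n$ variables $X_j,Y_j$ are now independent, and all their atoms have probability at least some $\epsilon=\epsilon(p)>0$. Norms and inner products below refer to this product measure. The functions of $X^n$ decompose orthogonally into subspaces indexed by sets $A$ of times. The subspace for $A$ consists of the functions of $X_A$ that have mean zero in each of these variables. Let $\Pi$ be the projection onto the sum of the subspaces with $|A|=k$, and define $\Pi'$ in the same way for $Y^n$.

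Regard functions of $(x^n,y^n)$ as integral operators. Because $\delta$ has zero marginals, $\theta_w$ has mean zero in each argument. Hence the term of $\Theta$ indexed by $A$ maps the subspace for $A$ into the subspace for $A$, and annihilates the others. So $\Theta$ is block diagonal, with $\|\Theta\|_{\rm op}\le C^k$ and $\Theta=(\Pi\otimes\Pi')\Theta$.

Put $\Psi=(\Pi\otimes\Pi')\hat\Phi$. Its rank is at most $\varrho$, so its trace norm is at most $\sqrt\varrho\,\|\Psi\|_2$. Therefore
\begin{equation}\label{eq:trace}
|\langle\hat\Phi,\Theta\rangle|=|\langle\Psi,\Theta\rangle|\le C^k\sqrt\varrho\,\|\Psi\|_2.
\end{equation}

Let $\mathcal E=\hat\Phi-a-b$. Since $k\ge1$, the projection $\Pi\otimes\Pi'$ annihilates $a$ and $b$. Thus $\Psi=(\Pi\otimes\Pi')\mathcal E$. The hypercontractive inequality \cite[Thm.~10.21]{OD} implies that, on such a product space, a sum $f$ of functions of at most $2k$ variables each satisfies $\|f\|_\ell\le(\ell/\epsilon)^k\|f\|_2$ for $\ell\ge2$. Take $\ell=\ln n$. H\"older's inequality gives
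\[
\|\Psi\|_2^2=\langle\mathcal E,\Psi\rangle\le\|\mathcal E\|_1^{1-1/\ell}\,\|\mathcal E\|_\infty^{1/\ell}\,(\ell/\epsilon)^k\|\Psi\|_2.
\]
Each probability inside a logarithm in $a$ or $b$ is at least $(\min p)^n$. So $\|\mathcal E\|_\infty=O(n^2)$, and $\|\mathcal E\|_\infty^{1/\ell}=O(1)$. It follows that $\|\Psi\|_2=O((\ln n)^k(1+\|\mathcal E\|_1))$.

Insert this in \eqref{eq:trace}, and average over $W^n$ and the coloring. By \eqref{eq:coef},
\[
|\varphi_n^{(k)}(1)|=O\Big(n^{-1/2}(\ln n)^{k+|\mathcal X|/2}\big(1+\E|\Phi-a-b|\big)\Big)\to0.
\]

\emph{Step 3: analytic continuation.}
By Step 1 and Montel's theorem, every subsequence of $(\varphi_n)$ has a further subsequence that converges locally uniformly on $|t|<t_0$. By Step 2, all derivatives of the limit vanish at the interior point $t=1$. The limit is therefore constant, and $\varphi_n(1)-\varphi_n(0)\to0$.
\end{IEEEproof}

We return to all $m$ encoders. Both converses use the following consequence.

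\begin{lemma}\label{lem:main}
Suppose $\sigma$ and $\kappa$ are negligible. Then there is an independent system such that, along a subsequence,
\[
I(X_i;U_i|Q)=\lim\frac1nH(M_i)\ \text{ for all }i,\qquad H(X_1|U,Q)\le\liminf\frac1n\sum_jH(X_{1,j}|M).
\]
\end{lemma}
\begin{IEEEproof}
Fix $i$ and use the notation above. Lemmas~\ref{lem:rep} and~\ref{lem:rank} give $\E a+\E b\le o(n)$. Identity \eqref{eq:area}, applied to $Y^n$ and $F'$, shows that $H(Y^n|F')\ge s_0\sum_jH(Y_j|F',Y_{A_{s_0}\setminus j})$. Hence
\[
\E b=H(Y^n|F')-\sum_jH(Y_j|F',Y_{A_{s_0}\setminus j})\ge-\frac nK\ln|\mathcal Y|=-o(n).
\]
So $\E a\le o(n)$. Written out, this says that for each $i$,
\begin{equation}\label{eq:nobin}
\sum_jI(X_{i,j};M_i,X_{i,A_{s_0}\setminus j})\le H(M_i)+o(n).
\end{equation}

Let $J$ be an independent uniform time. Take $Z=Z_J$, $U_i=M_i$, and
\[
Q=\big(J,\ (W_l)_{l\ne J},\ A_{1/2}\setminus J,\ Z_{A_{1/2}\setminus J}\big).
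\]
Then $Q$ is independent of $Z$. Given $Q$, the $m$ strings $(X_{i,l})_{l\ne J}$ are independent of one another and of $Z$. So these variables form a system.

Apply the erasure comparison to the channel that maps $X_i$ to $W$ and, with probability $1/2$, also reveals $Z$. Together with \eqref{eq:nobin}, it gives
\[
nI(X_i;U_i|Q)\le H(M_i)+o(n).
\]
In the other direction, \eqref{eq:flat} gives
\[
nI(Z;U|Q)\ge nH(Z)-\psi(1/2)\ge H(M)-K\sigma=\sum_iH(M_i)-o(n).
\]
The nonnegative quantity in \eqref{eq:tc} thus tends to zero, and $I(X_i;U_i|Q)=H(M_i)/n+o(1)$ for every $i$. Also $nH(X_1|U,Q)\le\sum_jH(X_{1,j}|M)$. By compactness, a subsequence of the profiles converges to the profile of a system. That system is independent by \eqref{eq:tc}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:JD}}\label{sec:JDproof}
\begin{claim}
For every $p$, $\Delta_n\ge0$. If $p$ is positive, $S\neq\emptyset$, and $n\Delta_n$ is negligible along a subsequence, then $R_S\in\Ind_S$.
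\end{claim}
\begin{IEEEproof}
If $S=\emptyset$, then $D(R)=0$ and there is nothing to prove. Otherwise take an optimal code. If $S^c\ne\emptyset$, replace the encoders in $S^c$ by one encoder, numbered $0$, that sends $M_0=X_{S^c}^n$. This can only help the decoder. Let $M$, $\sigma$ and $\kappa$ refer to the modified code.

Cross entropy is at least entropy, so $nD_n(R)\ge\sum_jH(Z_j|M)$, as in \cite[Lemma~1]{CWe}. Put $\tau=\sum_jH(Z_j|M)-H(Z^n|M)$. Substituting $H(Z^n|M)=nH(Z)-H(M)$ and $D(R)=H(X_S|X_{S^c})-R(S)$, we obtain
\[
n\Delta_n\ge\tau+\kappa+\sum_{i\in S}\big(nR_i-H(M_i)\big).
\]
Every term on the right is nonnegative, which proves the first assertion.

Since $H(Z_{A_{s_0}}|M)\le s_0\sum_jH(Z_j|M)$, we have $\sigma\le\tau$. If $n\Delta_n$ is negligible, then so are $\sigma$ and $\kappa$, and $H(M_i)/n\to R_i$ for $i\in S$. Lemma~\ref{lem:main} yields an independent system with $I(X_i;U_i|Q)=R_i$ for $i\in S$. If encoder $0$ is present, then also $I(X_{S^c};U_0|Q)=H(X_{S^c})$, so $X_{S^c}$ is a function of $(U_0,Q)$. Hence $R_S\in\Ind_S$.
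\end{IEEEproof}

This proves (c). Indeed, if the bound there failed infinitely often for every $c$, a diagonal choice would give a subsequence along which $n\Delta_n$ is negligible.

The upper bounds use two conventions. First, the terminals may use shared randomness, since some realization does at least as well as the average. Second, the decoder mixes each reproduction with the uniform distribution, giving the latter weight $1/n$. This \emph{smoothing} adds $O(1)$ to the total loss and caps that loss at $O(n\ln n)$. An error event of probability $O(1/n)$ then costs $O(\ln n)$ in expected total loss.

\begin{claim}
For every $p$ and $R$, $\Delta_n=O(\sqrt{\ln n/n})$.
\end{claim}
\begin{IEEEproof}
We quantify the time-sharing argument of \cite{CWe}. Let $\mathcal P=\{v\ge0:v(T)\le H(X_T)\text{ for all }T\}$. Two standard facts about polymatroids \cite{Ed} apply.
\begin{enumerate}
\item There is $R'\in\mathcal P$ with $R'\le R$ and $\sum_iR'_i=\min_T\{R(T)+H(X_{T^c})\}=H(Z)-D(R)$.
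\item Each vertex $v$ of $\mathcal P$ comes from an ordered set $T=(i_1,\dots,i_k)$. It has $v_{i_l}=H(X_{i_l}|X_{i_1},\dots,X_{i_{l-1}})$ and vanishes outside $T$.
\end{enumerate}
Write $R'=\sum_v\alpha_vv$ as a convex combination of vertices with $\alpha_v>0$. Assign to $v$ a segment of $\lfloor\alpha_vn-c'\sqrt{n\ln n}\rfloor$ times. On that segment, each encoder $i\in T$ bins its symbols at random into $\lfloor e^{n\alpha_vv_i}\rfloor$ bins.

If $c'$ is large enough, Hoeffding's inequality and the union bound show that successive decoding recovers $X_T$ on the segment with error probability $O(1/n)$. (When $v_i=0$, the source $X_i$ is determined by its predecessors.) The decoder outputs $p(\cdot|X_T)$ on the segment, with expected loss $H(Z)-\sum_iv_i$ per symbol. At the $O(\sqrt{n\ln n})$ remaining times it outputs $p$. The expected total loss is $nD(R)+O(\sqrt{n\ln n})$.
\end{IEEEproof}

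For the faster bound we use a form of rejection sampling; compare \cite{HJMR}.

\begin{lemma}\label{lem:rej}
Let $R_0>0$ and let $n$ be large. Suppose an encoder observes $\xi$ and wishes to convey $V\sim P(\cdot|\xi)$. Let $P_0$ be a distribution known to both ends, and put $L=e^{nR_0}/n$. Using at most $e^{nR_0}$ messages, the encoder can convey a variable that can be coupled to agree with $V$, except with probability at most
\[
\Pr\{P(V|\xi)>LP_0(V)\}+e^{-n/2}.
\]
\end{lemma}
\begin{IEEEproof}
Share $\lfloor e^{nR_0}\rfloor\ge nL/2$ independent samples from $P_0$. Call $v$ admissible if $P(v|\xi)\le LP_0(v)$. The encoder accepts an admissible sample $v$ with probability $P(v|\xi)/(LP_0(v))$ and rejects all other samples. It sends the first accepted index, or any index if there is none.

Let $\alpha$ be the mass of the admissible values under $P(\cdot|\xi)$. Some sample is accepted with probability at least $1-e^{-\alpha n/2}\ge\alpha(1-e^{-n/2})$. Each admissible $v$ is therefore conveyed with probability at least $(1-e^{-n/2})P(v|\xi)$.
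\end{IEEEproof}

\begin{claim}\label{cl:fast}
Under the hypothesis of Theorem~\ref{thm:JD}(b), $\Delta_n=O(\ln n/n)$.
\end{claim}
\begin{IEEEproof}
Since $S$ is the largest maximizer, $R(T)>H(X_T|X_{S^c\setminus T})$ for every nonempty $T\subseteq S^c$. Slepian--Wolf coding therefore delivers $X_{S^c}^n$ with exponentially small error probability. This settles the case $S=\emptyset$.

Otherwise, choose a system showing that $R_S/\beta\in\Ind_S$, and share an i.i.d.\ sequence $Q^n$. Let $\imath_i(x,u,q)=\ln[p(u|x,q)/p(u|q)]$ for the $i$th description. By independence, for every $T\subseteq S$,
\begin{equation}\label{eq:factor}
p(x_S|x_{S^c},u_T,q)=p(x_S|x_{S^c})\prod_{i\in T}e^{\imath_i(x_i,u_i,q)}.
\end{equation}

Each encoder $i\in S$ with $R_i>0$ draws $U_{i,1},U_{i,2},\dots$ through its channel $p(u_i|x_i,q)$. It stops at the first time $N_i$ when
\[
\Sigma_i=\sum_{j\le N_i}\imath_i(X_{i,j},U_{i,j},Q_j)\ge nR_i-3\ln n,
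\]
or at time $n$ if this never happens. The increments are bounded and have mean $R_i/\beta>R_i$. So the threshold is reached except with exponentially small probability, and the overshoot is $O(1)$. Encoders with $R_i=0$ take $N_i=0$.

Let $P_0$ choose a uniform length in $\{1,\dots,n\}$ and then draw symbols from $p(u_i|Q_j)$. Relative to $P_0$, the stopped string has likelihood ratio $ne^{\Sigma_i}\le e^{nR_i}/n$ for large $n$. Lemma~\ref{lem:rej} conveys it with exponentially small error probability.

At time $j$, the decoder uses \eqref{eq:factor} with $T=\{i:N_i\ge j\}$. Apart from errors and smoothing, the total loss is exactly $-\sum_j\ln p(X_{S,j}|X_{S^c,j})-\sum_i\Sigma_i$. Its expectation is at most $nH(X_S|X_{S^c})-nR(S)+O(\ln n)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:XD}}
The converse again reduces to Lemma~\ref{lem:main}. The distortion now controls the posterior of $X^n$ only, so the bound on $\sigma$ must also use the fact that the helper wastes almost none of its rate. The Appendix gives this argument and the two coding schemes.

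\section{Conclusion}\label{sec:conc}
For positive sources, the JD region of \cite{CWe} splits into two parts that differ in their speed of convergence. Where independent descriptions suffice with room to spare, the gap is $O(\ln n/n)$. Where they do not suffice, it is $n^{-1/2+o(1)}$. The XD network behaves in the same way when the helper's rate is positive and below saturation.

We have not determined the power of $\ln n$ in the slow case, and the proof gives no explicit value of $c$. Also open are the behavior on the boundary between the two parts and the correct criterion for distributions with zeros.

\section*{Appendix}
We prove Theorem~\ref{thm:XD}. Write $h_0=h(R_2)$. Since $R_2>0$ and $h_0>H(X|Y)$, the convex function $h$ has a strictly negative subgradient $-\lambda$ at $R_2$. Thus
\begin{equation}\label{eq:support}
H(X|V)+\lambda I(Y;V)\ge h_0+\lambda R_2\qquad\text{whenever }V-Y-X.
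\end{equation}

\begin{claim}
We have $\Delta_n^x\ge0$. If $n\Delta_n^x$ is negligible along a subsequence, then $R_1\le r(R_2)$.
\end{claim}
\begin{IEEEproof}
For an optimal code, put $\tau_x=\sum_jH(X_j|M)-H(X^n|M)\ge0$. Then
\begin{equation}\label{eq:xd}
nD_n^x(R)\ge\sum_jH(X_j|M)=\tau_x+H(X^n|M_2)-H(M_1)+\kappa.
\end{equation}
Define
\[
\chi(s)=\sum_jH(Y_j|X_j,M_2,X_{A_s\setminus j})-H(Y^n|X^n,M_2),\qquad\eta=\int_0^1\chi(s)\,ds.
\]
The function $\chi$ is nonnegative and nonincreasing, so $s_0\chi(s_0)\le\eta$.

Choose a time $J$ and a number $s\in[0,1]$ uniformly and independently. Let $V=(J,A_s\setminus J,M_2,X_{A_s\setminus J})$, so that $V-Y_J-X_J$. By \eqref{eq:area}, $nH(X_J|V)=H(X^n|M_2)$. Moreover,
\begin{align*}
nI(Y_J;V)&=nI(X_J;V)+nI(Y_J;V|X_J)\\
&=I(X^n;M_2)+I(Y^n;M_2|X^n)-\eta=H(M_2)-\eta.
\end{align*}
Now \eqref{eq:support} gives $H(X^n|M_2)\ge nh_0+\lambda\eta$. With \eqref{eq:xd}, this yields
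\[
n\Delta_n^x\ge\tau_x+\kappa+\lambda\eta+\big(nR_1-H(M_1)\big)\ge0.
\]

To bound $\sigma$, write $A=A_{s_0}$ and use subadditivity:
\begin{align*}
H(X_A|M)&\le s_0\big[H(X^n|M)+\tau_x\big],\\
H(Y_A|X_A,M)&\le s_0\big[H(Y^n|X^n,M_2)+\chi(s_0)\big].
\end{align*}
Since $H(Y^n|X^n,M_2)=H(Y^n|X^n,M)$, adding these gives $\sigma\le\tau_x+\eta$.

If $n\Delta^x_n$ is negligible, then so are $\sigma$ and $\kappa$, and $H(M_1)/n\to R_1$. Lemma~\ref{lem:main} provides an independent system with
\[
I(X;U_1|Q)=R_1,\qquad I(Y;U_2|Q)\le R_2,\qquad H(X|U,Q)\le h_0-R_1.
\]
By \eqref{eq:split}, $H(X|U_2,Q)\le h_0$, and the definition of $h$ forces equality. Hence $R_1\le r(R_2)$.
\end{IEEEproof}

Part (c) follows by the same diagonal choice as in Theorem~\ref{thm:JD}.

\begin{claim}
$\Delta_n^x=O(\sqrt{\ln n/n})$.
\end{claim}
\begin{IEEEproof}
Let $V$ attain $h(R_2)$. For a large constant $c'$, put
\[
n_2=\lfloor n-c'\sqrt{n\ln n}\rfloor,\qquad n_1=\max\{0,\lfloor nR_1/h_0-c'\sqrt{n\ln n}\rfloor\}\le n_2.
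\]
The helper generates $V^{n_2}$ memorylessly from $Y^{n_2}$. By Hoeffding's inequality and Lemma~\ref{lem:rej} with $P_0=p_V^{\otimes n_2}$, it conveys this string with error probability $O(1/n)$. The main encoder bins $X^{n_1}$ at random, and the decoder recovers it from the bin and $V^{n_1}$ with error probability $O(1/n)$.

The decoder outputs the recovered symbols for $j\le n_1$, the distribution $p(x|V_j)$ for $n_1<j\le n_2$, and $p_X$ thereafter. The expected total loss is $n(h_0-R_1)+O(\sqrt{n\ln n})$.
\end{IEEEproof}

\begin{claim}
If $R_1=0$ or $R_1<r(R_2)$, then $\Delta_n^x=O(\ln n/n)$.
\end{claim}
\begin{IEEEproof}
Take a system attaining $r(R_2)$, write $V=U_2$, and share an i.i.d.\ sequence $Q^n$. Discard all pairs $(v,q)$ of probability zero. Independence gives
\[
p(x|u_1,v,q)=p(x|v,q)\,e^{\imath_1(x,u_1,q)}.
\]
Whatever string $v^n$ the helper sends, the stopped description of Claim~\ref{cl:fast} therefore lowers the expected total loss of the reproductions $p(\cdot|v_j,Q_j)$ by $nR_1-O(\ln n)$. Define
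\[
d(y,v,q)=-\sum_xp(x|y)\ln p(x|v,q),
\]
which is finite by positivity. It remains to convey, at rate $R_2$, a string $V^n$ with $\E\sum_jd(Y_j,V_j,Q_j)\le nh_0+O(\ln n)$.

For a distribution $\gamma$ on the values of $V$, let
\[
\mathcal F_{y,q}(\gamma)=\sum_v\gamma(v)d(y,v,q)+\lambda D(\gamma\,\|\,p(\cdot|q)).
\]
For any channel $\gamma(\cdot|y,q)$ with output $V'$, the mean of $\mathcal F_{Y,Q}$ is at least $H(X|V',Q)+\lambda I(Y;V'|Q)$. By \eqref{eq:support}, this is at least $h_0+\lambda R_2$. For the channel $p(v|y,q)$, the mean equals $h_0+\lambda I(Y;V|Q)\le h_0+\lambda R_2$. Thus $I(Y;V|Q)=R_2$, and $p(\cdot|y,q)$ minimizes $\mathcal F_{y,q}$ for each $(y,q)$. In particular, it is proportional to $p(v|q)e^{-d(y,v,q)/\lambda}$, so it is positive.

It follows that $\gamma_t=(1-t)p(v|y,q)+t\,p(v|q)$ is a positive channel for all small $t$ of either sign, and
\begin{equation}\label{eq:quad}
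\mathcal F_{y,q}(\gamma_t)=\mathcal F_{y,q}(\gamma_0)+O(t^2).
\end{equation}

Let $\hat p$ be the joint type of $(Y^n,Q^n)$, and put
\[
\hat I(t)=\sum_{y,q}\hat p(y,q)\,D\big(\gamma_t(\cdot|y,q)\,\|\,p(\cdot|q)\big).
\]
At $\hat p=p_{YQ}$ and $t=0$, this smooth function has value $R_2$. Its derivative in $t$ there is at most $-R_2$, by convexity and $\hat I(1)=0$. Fix a large constant $c'$. Except with exponentially small probability, the helper can then choose
\[
t=O\big(\|\hat p-p_{YQ}\|+\ln n/n\big)\qquad\text{such that}\qquad n\hat I(t)=nR_2-c'\ln n.
\]
We count the exceptional event as an error and set $t=0$ on it. Then $\E t^2=O(1/n)$.

The helper rounds $\gamma_t$ to a conditional type, changing each entry by $O(1/n)$. It draws $V^n$ uniformly from the corresponding conditional type class. By the method of types \cite{CK}, the likelihood ratio relative to $P_0=\prod_jp(\cdot|Q_j)$ is at most
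\[
(n+1)^{|\mathcal Y||\mathcal Q||\mathcal V|}\,e^{n\hat I(t)+O(1)}\le e^{nR_2}/n.
\]
Lemma~\ref{lem:rej} therefore conveys $V^n$ with exponentially small error probability. Finally, \eqref{eq:quad} gives
\[
\sum_jd(Y_j,V_j,Q_j)=\sum_j\mathcal F_{Y_j,Q_j}(\gamma_0)-\lambda n\hat I(t)+O(1+nt^2).
\]
The expectation of the right side is $nh_0+O(\ln n)$, as required.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{CWe} T. A. Courtade and R. D. Wesel, ``Multiterminal source coding with an entropy-based distortion measure,'' in \emph{Proc. IEEE ISIT}, 2011; arXiv:1106.0032.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{AK} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
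\bibitem{W} A. D. Wyner, ``On source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{CW} T. A. Courtade and T. Weissman, ``Multiterminal source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{ZYW} Z. Zhang, E.-h. Yang, and V. K. Wei, ``The redundancy of source coding with a fidelity criterion, part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{Fan} Y. Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.
\bibitem{He} D.-k. He, L. A. Lastras-Monta\~no, E.-h. Yang, A. Jagmohan, and J. Chen, ``On the redundancy of Slepian--Wolf coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{TK} V. Y. F. Tan and O. Kosut, ``On the dispersions of three network information theory problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
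\bibitem{WKT} S. Watanabe, S. Kuzuoka, and V. Y. F. Tan, ``Nonasymptotic and second-order achievability bounds for coding with side-information,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{Liu} J. Liu, ``Dispersion bound for the Wyner--Ahlswede--K\"orner network via a semigroup method on types,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{LL} X. Li and C. T. Li, ``New second-order achievability bounds for coding with side information via type deviation convergence,'' arXiv:2510.20241, 2025.
\bibitem{Zhou} L. Zhou, ``Exact second-order asymptotics for the discrete Wyner--Ziv problem,'' arXiv:2610.11998, 2026.
\bibitem{SV} Y. Y. Shkel and S. Verd\'u, ``A single-shot approach to lossy source coding under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge Univ. Press, 2011.
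\bibitem{MGL} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{HS} R. Holley and D. Stroock, ``Logarithmic Sobolev inequalities and stochastic Ising models,'' \emph{J. Stat. Phys.}, vol. 46, 1987.
\bibitem{Alon} N. Alon, ``Perturbed identity matrices have high rank: Proof and applications,'' \emph{Combin. Probab. Comput.}, vol. 18, 2009.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.
\bibitem{WA} A. B. Wagner and V. Anantharam, ``An improved outer bound for multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
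\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Ed} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\end{thebibliography}
\end{document}
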